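# The Sample Complexity of Estimating Approximate Incentive Compatibility in School Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Many school choice mechanisms are manipulable. We determine how many sampled preference profiles are needed to estimate, to within ε, how much a student can gain by misreporting. Suppose there are m schools and students list at most k of them. For a class that includes the Boston mechanism, the Chinese parallel mechanisms, and deferred acceptance with capped lists, we prove that O(k log(em/k)/ε²) profiles suffice. Estimating the largest gain among n students costs a further O(log(n)/ε²).

Our main result is a matching lower bound of Ω(k log(em/k)/ε²) for these three families. It holds when ε is below a constant and at most m/3 choices are processed together. It applies to every estimator, even with independent students, in markets with poly(m/ε) students. In particular, for one student under the uncapped Boston mechanism, the sample complexity is Θ(m/ε²). For that mechanism, Ω(m/log m) profiles are needed even to distinguish a gain of at most 0.01 from a gain of at least 0.99, with unit capacities and O(m) students.

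## 1 Introduction

Under an incentive compatible mechanism, participants can safely report what they want. Many school districts do not offer this guarantee. Under the Boston mechanism, a student who ranks a school second may lose her seat to one who ranks it first [Abdulkadiroğlu and Sönmez, 2003]. The parallel mechanisms of Chinese college admissions have the same feature, with bands of ranks in place of single ranks [Chen and Kesten, 2017]. Deferred acceptance becomes manipulable once lists are capped [Haeringer and Klijn, 2009]. How much a student can gain depends on the distribution of the other students' preferences, which is usually unknown.

Balcan, Sandholm, and Vitercik [2019] proposed estimating this gain from samples, by measuring the largest gain available on average over the samples. They bounded the error of this estimate using pseudo-dimension and dispersion, and applied the bound to auctions. Their presentation of that work closes by asking about reports that are not real-valued, with school choice as the example. We answer this question, and show that for these mechanisms no method improves on their estimate by more than a constant factor in worst-case sample size.

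### 1.1 Our contributions

We study mechanisms that process lists of length at most k in bands of b ranks. The Boston mechanism has b = 1, and capped deferred acceptance has b = k. Let γᵢ be the most that student i can gain in expectation by misreporting, and let γ = maxᵢ γᵢ.

1. **Upper bound (Theorem 3.3).** The empirical estimate of γᵢ has error at most ε after O(k log(em/k)/ε²) profiles, with no smoothness assumption. For γ, add O(log(n)/ε²). A union bound over lists gives O(k log(m)/ε²), which is too large by a factor of log m when lists are uncapped.

2. **Matching lower bound (Theorem 3.4).** If min{b,k} ≤ m/3 and ε is below a constant, there is a market with poly(m/ε) independent students in which every estimator of γᵢ or of γ needs Ω(k log(em/k)/ε²) profiles. Some restriction on b and k is necessary, since b = k = m is strategy-proof.

3. **Coarse questions in small markets (Theorem 3.9).** Fix β > 0. If k is large and min{b,k} is at most a small fraction of m, both depending on β, then distinguishing γ ≤ β from γ ≥ 1−β takes Ω(k/log k) profiles. This holds with unit capacities and at most 2m independent students.

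In both lower bounds, the students are independent but not identically distributed, as the model of Balcan et al. allows.

**Key challenges.** The estimator outputs one number, so it is not enough to show that a good manipulation is hard to learn. The natural hard instance gives each school a small, independent chance of a vacancy. The gain is then a symmetric function of these chances, and such functions can often be estimated with logarithmically fewer samples than learning requires [Valiant and Valiant, 2011].

For a tight bound, we make the value of a list depend on whether it encodes a solution to a system of linear equations. This requires correlated vacancies, although the students are independent. We show that two auxiliary schools can turn independent choices into a market-wide shock with nearly any prescribed distribution. We must also prevent any student from securing an easy gain of 1 by ranking a safe school first, since that would make γ trivial to estimate.

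### 1.2 Additional related research

**Measuring incentives.** The closest work is that of Balcan et al. [2019], whose definitions and estimate we use. Pieroth and Sandholm [2024] extend the approach to verifying equilibria. Fu and Lin [2020] study learning utilities in non-truthful auctions. Milionis and Pires [2026] test incentive compatibility by querying a single-parameter allocation rule. We know of no earlier sample complexity lower bound for estimating manipulability in school choice.

**School choice.** Pathak and Sönmez [2013] compare mechanisms by the profiles at which they are manipulable, and Azevedo and Budish [2019] study incentives in large markets. Agarwal and Somaini [2018] estimate assignment probabilities under report-dependent priorities, with guarantees that are asymptotic in the number of students. Our description of the mechanisms follows theirs and that of Ergin and Sönmez [2006].

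**Techniques.** Lemma 3.2 is a discrete relative of demand inversion [Berry et al., 2013]. Lemma 3.5 is a second-moment argument of the kind used for planted partitions [Mossel et al., 2015]. The coverage gadget draws on the reductions of Feige [1998] and the parity tests of Håstad [2001]. Section 3.3 uses the moment-matching method for support size estimation [Valiant and Valiant, 2011; Wu and Yang, 2019].

## 2 Preliminaries and notation

A *market* has n students and m schools. Each school has a capacity and a strict priority order over the students. A student's type θ ∈ [0,1]ᵐ gives her value for each school, and being unassigned is worth 0. She reports a *list* π of at most k ≤ m distinct schools, possibly empty. Her truthful list τ(θ) consists of her positively valued schools in decreasing order of value, with ties broken by index, cut off after k entries.

**Definition 2.1.** In a *rank-based mechanism*, each school strictly orders the pairs (student, rank), placing (i,t) above (i,t+1). The mechanism runs student-proposing deferred acceptance, and a school that student i lists at rank t treats her as (i,t). The mechanism M(b,k) is the case in which schools compare pairs first by the *band* ⌈t/b⌉, preferring earlier bands, and then by priority.

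The order of proposals in deferred acceptance does not affect its outcome. Hence M(b,k) can be run one band at a time, with assignments made final after each band. This is the parallel mechanism.

Types are drawn from a product distribution D. Let u(θ,π,θ₋ᵢ) be student i's utility when she has type θ, reports π, and the others are truthful.

**Definition 2.2** [Balcan et al., 2019]. The ex-interim approximation factor is γ = maxᵢ γᵢ, where

$$\gamma_i=\sup_{\theta\in[0,1]^m,\ \pi}\ \mathbb E_{\theta_{-i}}\big[u(\theta,\pi,\theta_{-i})-u(\theta,\tau(\theta),\theta_{-i})\big].$$

The *empirical estimates* $\hat\gamma_i$ and $\hat\gamma$ replace the expectation by an average over N independent profiles.

An estimator may know the market and the mechanism, and may use unlimited computation. In our constructions we specify distributions over lists. Each list stands for one fixed type with that truthful list, so the types reveal nothing further. A student *abstains* if her list is empty. Unless stated otherwise, c, C, and the constants in O(·) are absolute.

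## 3 Estimating approximate ex-interim incentive compatibility in school choice

### 3.1 Guarantees via pseudo-dimension

Fix student i and the others' lists. School s is *attainable at rank t* if she receives s when she applies to s alone and s treats her as (i,t).

**Lemma 3.1.** *In a rank-based mechanism, each school s has a deadline dₛ ∈ {0,…,k} such that s is attainable at rank t if and only if t ≤ dₛ. A student receives the first school on her list that is attainable at its rank, and is unassigned if there is none.*

*Proof.* If she applies only to s and is never rejected, moving her up in the order of s changes none of its decisions. This gives the deadline.

Now freeze the orders over students induced by her list π and the others' lists. With fixed orders, deferred acceptance is strategy-proof [Dubins and Freedman, 1981; Roth, 1982]. If π yields s, then so does listing s alone, since otherwise a student who wants only s would gain by reporting π. If listing π(t) alone yields π(t), then π yields that school or an earlier one. When she lists one school, her position at the others is irrelevant. ∎

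The next lemma lets us count outcomes without counting orderings.

**Lemma 3.2.** *Fix N profiles of the other students. If two lists yield each school the same number of times, then they yield the same outcome on every profile.*

*Proof.* Let t(s) and t′(s) be the ranks of s in the two lists, with rank ∞ for unlisted schools. For each profile on which the outcomes differ, draw an arc from the first list's outcome to the second's. The vertices are the schools and "unassigned." Every vertex has equal in-degree and out-degree, so it suffices to rule out directed cycles.

Let P = {s : t′(s) < t(s)}, and let Q consist of the other schools. Lemma 3.1 gives two facts.

- If there is an arc s → o with s ∈ P, then on that profile s is attainable at rank t′(s). So o is a school with t′(o) < t′(s).
- If there is an arc o → s with s ∈ Q, then on that profile s is attainable at rank t(s). So o is a school with t(o) < t(s).

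An arc from s ∈ P to s′ ∈ Q would give t′(s) < t(s) < t(s′) ≤ t′(s′) < t′(s), which is impossible. Thus arcs that start in P stay in P and decrease t′, while arcs that end in Q start in Q and increase t. No cycle contains a school, so there is no cycle. ∎

**Theorem 3.3.** *In any rank-based mechanism, the functions θ₋ᵢ ↦ u(θ,π,θ₋ᵢ), indexed by (θ,π), have pseudo-dimension O(k log(em/k)). For each student i, with probability at least 1−δ,*

$$|\hat\gamma_i-\gamma_i|=O\left(\sqrt{\frac{k\log(em/k)+\log(1/\delta)}{N}}\right).$$

*The same bound holds for $|\hat\gamma-\gamma|$ with log(n/δ) in place of log(1/δ).*

*Proof.* Suppose N profiles are shattered with respect to some thresholds. By Lemma 3.2, lists produce at most $\binom mk\binom{N+k}{k}$ outcome sequences. Fix one, in which school s occurs Nₛ times. As θ varies, the number of patterns of comparisons with the thresholds is at most ∏ₛ(Nₛ+1) ≤ (1+N/k)ᵏ. Therefore

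$$2^{N/k}\le e^2(m/k)(1+N/k)^2,$$

which gives N = O(k log(em/k)).

For a class of [0,1]-valued functions with pseudo-dimension d, with probability at least 1−δ all sample averages are within O(√((d+log(1/δ))/N)) of their expectations [Li et al., 2001]. We apply this to both terms in γᵢ. A union bound over students gives the claim for γ. ∎

This proof does not use independence among the other students.

### 3.2 A matching lower bound

**Theorem 3.4.** *There are constants c, ε₀ > 0 with the following property. Let 1 ≤ k ≤ m and b ≥ 1 satisfy min{b,k} ≤ m/3, and let 0 < ε ≤ ε₀. There is a market with poly(m/ε) students in which any estimator of the factor γ of M(b,k) that has error at most ε with probability at least 2/3, for every product distribution, needs*

$$N\ge c\,\frac{k\log(em/k)}{\varepsilon^2}$$

*profiles. The same holds for γᵢ, for one designated student i.*

We first give a hard testing problem about linear equations. We then express it as the choice of a set of schools, and build a market that realizes this choice.

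#### 3.2.1 Noisy linear equations

Let G be a vector space over 𝔽₂ with q ≥ 2 elements, equipped with the standard dot product. Given a graph (V,E) and σ ∈ Gᴱ, define

$$\operatorname{val}(\sigma)=\max_{x\in G^V}\big|\{e=\{u,v\}\in E: x_u+x_v=\sigma_e\}\big|.$$

We compare a *uniform* σ with a *planted* σ, defined by σₑ = xᵤ+xᵥ for a uniform x ∈ Gⱽ.

Each σₑ is observed through noise. Fix p, p′ ∈ (0,1). Consider q independent bits indexed by G, where bit z has mean p′ and the rest have mean p. Let $P_z$ be the law of N independent copies of this vector. The observation consists of an independent draw from $P_{\sigma_e}$ for each edge e.

**Lemma 3.5.** *For every h ≥ 512, there is a simple graph with h vertices, 4h edges, and maximum degree at most 16 such that:*

*(a) A uniform σ has val(σ) ≤ 7h/2 with probability at least 0.99.*

*(b) If $\chi^2(P_z\|P_{z'})\le 2^{-16}(q-1)^{1/16}$ for all z, z′, then the laws of the observation under uniform and planted σ are within total variation distance 0.1.*

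*Proof.* Let g ≥ 3 be the largest integer with $16^{g-1}\le h/2$. Take an edge-maximal graph with maximum degree at most 16 and no cycle shorter than g. Any two vertices of degree below 16 are within distance g−2, so there are at most $16^{g-1}\le h/2$ of them. The graph therefore has at least 4h edges, and we keep exactly 4h.

For (a), take a union bound over x and over sets of ⌈7h/2⌉ edges. The failure probability is at most

$$q^h(8e)^{h/2}q^{-7h/2}\le(e/4)^{h/2}\le0.01.$$

For (b), let $\bar P$ be the average of the $P_z$. Put $\Lambda_z=dP_z/d\bar P$ and $\kappa=\chi^2(P_z\|\bar P)$, which does not depend on z. By convexity, $\kappa\le2^{-16}(q-1)^{1/16}$. The $\Lambda_z$ average to 1, so by symmetry $\mathbb E_{\bar P}[\Lambda_z\Lambda_{z'}]$ is 1+κ if z = z′ and 1−κ/(q−1) otherwise. Equivalently,

$$\mathbb E_{\bar P}[\Lambda_z\Lambda_{z'}]=1+\frac{\kappa}{q-1}\sum_{\xi\ne0}(-1)^{\xi\cdot(z+z')}.$$

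Under uniform σ the observation has law $\bar P^{\otimes E}$. Under planted σ its density with respect to that law is $\mathbb E_x\prod_e\Lambda_{x_u+x_v}$. We square this density, integrate, and expand. The divergence χ² of the planted law from the uniform law then satisfies

$$1+\chi^2=\sum_f\Big(\frac{\kappa}{q-1}\Big)^{|\operatorname{supp}f|},$$

where f ranges over *flows*: vectors in Gᴱ whose entries sum to zero at every vertex.

A flow splits into flows on the components of its support. Consider such a component, with a edges and v vertices. It has no leaf, so it contains a cycle and a ≥ g. The degree bound gives v−1 ≥ v/2 ≥ a/16. A flow is determined by its entries outside a spanning tree, so at most $(q-1)^{a-v+1}$ flows have exactly this support. Their total weight is at most

$$\kappa^a(q-1)^{-(v-1)}\le2^{-16a}.$$

There are at most $h\,16^{2a}$ connected sets of a edges, because each is traced by a walk of length 2a. Since $16^g>h/2$,

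$$1+\chi^2\le\exp\Big(h\sum_{a\ge g}256^{-a}\Big)\le e^{8/h}.$$

The total variation distance is at most ½√χ² ≤ 0.1. ∎

#### 3.2.2 From equations to sets of schools

Until the end of Section 3.2.4, assume k ≥ k₀ and fix 0 < ρ ≤ ρ₀. Here k₀ is a sufficiently large constant and ρ₀ is a sufficiently small one.

**Parameters.** If k ≤ m/3, let R = k. Otherwise b ≤ m/3, and we let R be the largest multiple of b that is at most m/3. In both cases k/6 ≤ R ≤ min{k, m/3}, and rank R ends either the list or a band.

Let h = ⌊R/20⌋, and take the graph of Lemma 3.5. Let q be the largest power of two with 5hq ≤ m/6. Then q ≥ max{2, m/(3k)}, so

$$R\log q=\Omega(k\log(em/k)).\tag{1}$$

Set

$$w=\frac1{20R},\qquad \Delta=\frac\rho h,\qquad W_1=8\cdot20^3,\qquad W_2=20^2(1+16W_1),\qquad \nu=\lceil m/\rho\rceil^6.$$

For small ρ₀ we have Δ(1+16W₁+W₂) ≤ w.

Every value of K ∼ Bin(ν,½) has probability at most $\nu^{-1/2}$. Let T be the least integer with α := Pr[K ≤ T] ≥ 1/20. Then

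$$1/20\le\alpha\le\Pr[K\le T+m]\le1/10.\tag{2}$$

**Targets and pads.** For each a ∈ V ∪ E, create a *group* of q *target* schools (a,z), one for each z ∈ G. Also create R−1−5h *pad* schools. Give weight wₛ = w+Δ to each target (e,σₑ), weight w to every other target, and weight 2w to each pad.

**Scenarios.** A scenario ω has a set $A_\omega$ of targets and a mass $\mu_\omega$. There are two kinds.

- Each group is the set of one scenario, of mass ΔW₂.
- For each edge e = {u,v}, each ξ ∈ G, and each a, a′ ∈ 𝔽₂, there is a scenario of mass ΔW₁/(4q) with set

$$\{(u,x):\xi\cdot x=a\}\cup\{(v,y):\xi\cdot y=a'\}\cup\{(e,z):\xi\cdot z=a+a'\}.$$

There are at most m scenarios. Each has mass at least ρ/m, and their total mass is O(ρ). They do not depend on σ.

For a set L of targets and pads, define

$$\Psi(L)=\sum_{s\in L}w_s+\sum_\omega\mu_\omega\big(1-(1-\alpha)^{|L\cap A_\omega|}\big).$$

**Lemma 3.6.** *We have $\max_{|L|\le R-1}\Psi(L)=\Psi_0+\Delta\operatorname{val}(\sigma)$, where Ψ₀ does not depend on σ.*

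*Proof.* Adding a target raises Ψ by a positive amount that is at most w+Δ(1+16W₁+W₂) ≤ 2w. So some optimal L contains every pad and exactly 5h targets.

If this L misses a group, it contains two targets from another group. Removing one of them loses at most w+Δ+16ΔW₁+ΔW₂α(1−α). Adding a target from the missing group gains at least w+ΔW₂α. Since W₂α² ≥ 1+16W₁, the exchange does not lower Ψ. We may therefore assume that L has one target in each group.

Consider an edge e = {u,v} whose three groups have chosen labels x, y, z. In a uniformly random scenario of e, each of the three targets appears with probability 1/2, and each two appear together with probability 1/4. All three appear with probability ¼ Pr[ξ·(x+y+z) = 0]. These scenarios therefore contribute

$$\Delta W_1\Big(\frac{3\alpha}2-\frac{3\alpha^2}4+\frac{\alpha^3}8+\frac{\alpha^3}8\mathbf 1[z=x+y]\Big).$$

If z ≠ x+y, replacing z by x+y gains at least Δ here, loses at most Δ in weight, and changes nothing else. So we may assume z = x+y on every edge. Then Ψ(L) is a constant plus Δ times the number of edges with x+y = σₑ. ∎

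#### 3.2.3 The market

The designated student is student 0, who abstains under D. All the random choices below are independent. A student's *own* schools are those that can appear on her list under D, and she is a *regular* at these schools. Other schools are *foreign* to her.

**Home.** This school has capacity 1. In order of priority come a *guard*, who lists it with probability 1/40 and otherwise abstains, then student 0, and then a *keeper*, who always lists it. At every other school, student 0 is below all regulars.

**Gates.** There is a left gate and a right gate, each of capacity ν. Each of ν *coin* students lists one gate uniformly at random. Let Z ∼ Bin(ν,½) be the number who list the right gate.

Below the coins at each gate is a *queue* of ν students who always list that gate first. The queues are ordered ℓ₁ ≻ … ≻ $\ell_\nu$ on the left and $r_\nu$ ≻ … ≻ r₁ on the right. Thus

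$$\ell_j\text{ is admitted}\iff j\le Z,\qquad r_j\text{ is admitted}\iff j>Z.$$

For j < j′, both ℓⱼ and $r_{j'}$ are admitted when j ≤ Z < j′. Otherwise exactly one of them is rejected.

Choose consecutive disjoint intervals $I_\omega\subseteq\{1,\dots,\nu\}$ with

$$\mu_\omega\le\Pr[Z\in I_\omega]\le\mu_\omega+\nu^{-1/2}.$$

Each has length at least $\mu_\omega\sqrt\nu\ge2m$. If $I_\omega=\{x,\dots,y\}$ and s is the jth target of $A_\omega$, the *pair* $\ell_{x+j-1},r_{y-j+1}$ both list s second. The remaining queue students list only their gate.

Each pair sends one applicant to its target, or none. Let A(Z) be the set of targets for which some pair sends none. The intervals are disjoint, so at most one pair per target does so. The set A(Z) is empty outside the intervals, and equals $A_\omega$ at all but at most 2m points of $I_\omega$. Hence:

> **(∗)** The law of A(Z) is within total variation distance ρ² of the law that selects $A_\omega$ with probability $\mu_\omega$ and otherwise selects ∅.

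**Targets and helpers.** A target s with fₛ ≤ m pairs has capacity T+fₛ+1. It has a *helper* school of capacity ν−T, and the following students.

- Each of ν *blockers* lists either (s) or (helper, s), with equal probability. Let Kₛ be the number who list s first.
- Each of ν *sinks* always lists only the helper, where the sinks are below the blockers.
- An *owner* abstains with probability $p_s=(1-e^{-w_s})/\alpha$ and otherwise lists only s.

At s, the blockers have the highest priority among regulars, then the queue students, then the owner. The helper rejects (T−Kₛ)₊ blockers, so exactly max{Kₛ,T} blockers apply to s.

**Pads.** A pad s has capacity 1 and an owner, who abstains with probability $p_s=1-e^{-w_s}$ and otherwise lists only s.

**Dummies.** So far we have used at most R+m/3 schools. The rest, at least R in number, are *dummies*. Each has capacity 1 and a keeper who always lists it.

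**Latecomers.** If R < k, each target or pad s has as many *latecomers* as seats. They list R fixed dummies and then s. At their own schools they are below all other kinds of regulars, so they always reach s, at rank R+1.

**Priorities at foreign schools.** Call a student *weak* if she is a latecomer, or if she is a queue student or sink whose gate or helper is attainable at rank 1 with probability below 1/20. Every remaining student other than student 0 is *strong*. At her foreign schools, a strong student is above all regulars, and a weak student is below all regulars. Unspecified comparisons are arbitrary.

This definition is not circular, because nobody applies to a foreign school under D. The market has poly(m/ρ) students and does not depend on σ. Only the abstention probabilities of the owners in edge groups depend on σ.

#### 3.2.4 The students' incentives

Under D, the home school, gates, and helpers are only listed first, and targets and pads are only listed last. A lone application to one of these schools therefore does not change who else applies there. It succeeds exactly when the applicants who outrank it are fewer than the seats.

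Call a target or pad *open* if its applicants at ranks 1 and 2 are fewer than its seats. Let Yₛ indicate that the owner of s abstains. A pad is open when Yₛ = 1. A target is open exactly when

$$(K_s-T)_+<Y_s+\mathbf 1[s\in A(Z)].\tag{3}$$

Let Φ(L) be the probability that no school in L is open.

**Lemma 3.7.** *For every set L of targets and pads, |−ln Φ(L) − Ψ(L)| ≤ ρ/8.*

*Proof.* Given Z, schools are open independently. If s ∉ A(Z), then s fails to be open with probability $e^{-w_s}$. If s ∈ A(Z), then by (3) this probability is 1−α−pₛ Pr[Kₛ = T+1]. Write the latter as $e^{-w_s}(1-\alpha_s)$, so that αₛ = α+O(w). Then

$$\Phi(L)=e^{-\sum_{s\in L}w_s}\ \mathbb E\prod_{s\in L\cap A(Z)}(1-\alpha_s).$$

For large k₀ we have αₛ ≥ α/2. A product of j factors 1−αₛ then differs from (1−α)ʲ by at most $j(1-\alpha/2)^{j-1}O(w)=O(w)$, uniformly in j. By (∗), the expectation above equals

$$1-\sum_\omega\mu_\omega\big(1-(1-\alpha)^{|L\cap A_\omega|}\big)+O(\rho w+\rho^2).$$

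The sum is O(ρ), so −ln Φ(L) = Ψ(L)+O(ρw+ρ²). The error is at most ρ/8 for large k₀ and small ρ₀. ∎

**Lemma 3.8.** *For every σ, we have $\gamma=\gamma_0=1-\frac1{40}\min_{|L|\le R-1}\Phi(L)$.*

*Proof.* **Student 0.** Her options are as follows.

- Dummies, gates, and helpers are never attainable.
- Home is attainable exactly when she lists it in the first band and the guard abstains.
- At ranks 2,…,R, a target or pad is attainable exactly when it is open. If b ≥ 2, this also holds at rank 1.
- At rank 1, a target or pad is attainable with probability at most 1/10. For a target, attainability requires Kₛ ≤ T+fₛ, so this follows from (2).
- Nothing is attainable after rank R, because of the latecomers.

Unless A(Z) is nonempty, which has probability O(ρ), each target or pad is open with probability at most 2w. A list without home in its first band therefore succeeds with probability at most 1/10+2wR+O(ρ) < 1/2.

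A list with home in its first band succeeds with probability 1−Φ(L)/40, where L is the set of at most R−1 targets and pads in its first R ranks. Every such L can be used. So the expression in the lemma is her largest probability of being assigned, and it is an upper bound on γ₀.

Now give her value 1 for R dummies and value 1−η for all other schools. Her truthful list yields nothing. Letting η → 0 shows that γ₀ equals the stated expression. In particular, γ₀ ≥ 39/40.

**Strong students.** We claim that a strong student can attain each school at rank 1 with probability at least 1/20. Foreign schools are always attainable. For own schools:

- The claim is immediate for coins, keepers, the guard, and pad owners.
- A blocker can attain her helper whenever Kₛ > T.
- A blocker, queue student, or owner can attain her target whenever Kₛ ≤ T. At most T blockers and fₛ queue students then outrank her, since removing her from a helper or gate causes no new rejections there.
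- For the gate of a queue student or the helper of a sink, the claim holds by the definition of strong.

Truthful reporting thus earns at least 1/20 of her largest value, so her gain is at most 19/20.

**Weak students.** We bound a weak student's probability of being assigned under any list. She can never attain home, a dummy, a foreign gate or helper, or a foreign target or pad after rank R. The remaining possibilities contribute as follows.

- Her own gate or helper, if any, contributes less than 1/20.
- Her own target or pad, if any, contributes at most 1/10, by the rank 1 bound used for student 0.
- A foreign target or pad at rank 1 likewise contributes at most 1/10.
- Foreign targets and pads at ranks 2,…,R contribute at most 2wR+O(ρ). Indeed, her removal shifts a queue by at most one position. A pair other than her own can then send nobody only if Z is within distance 1 of $\bigcup_\omega I_\omega$.

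The total is below 1/2. Thus every student other than student 0 has gain below γ₀. ∎

#### 3.2.5 Proof of Theorem 3.4

**Case k ≥ k₀.** Take ρ = 1000ε. By Lemmas 3.6 and 3.7, the quantity −ln min Φ(L), with the minimum over |L| ≤ R−1, is:

- at least Ψ₀+31ρ/8 if σ is planted;
- at most Ψ₀+29ρ/8 if val(σ) ≤ 7h/2.

Both thresholds are at most 1, because Ψ(L) ≤ 2wR+O(ρ) for these sets. By Lemma 3.8, the two ranges of γ = γ₀ are separated by at least ρ/(160e) > 2ε.

An accurate estimator therefore gives a test that accepts with probability at least 2/3 under planted σ. By Lemma 3.5(a), the test accepts with probability at most 1/3+0.01 under uniform σ.

The only data that depend on σ are the abstentions of the owners in edge groups. These form the observation of Lemma 3.5, with

$$p=(1-e^{-w})/\alpha,\qquad p'=(1-e^{-w-\Delta})/\alpha.$$

Both probabilities are Θ(w) and at most 1/2, and they differ by O(Δ). The laws $P_z$ and $P_{z'}$ differ in at most two owners, so

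$$1+\chi^2(P_z\|P_{z'})\le\exp\big(O(N\Delta^2/w)\big)=\exp\big(O(N\rho^2/R)\big).$$

Uniformly over q ≥ 2, we have $\ln(1+2^{-16}(q-1)^{1/16})=\Omega(\log q)$. Lemma 3.5(b) therefore rules out the test when N ≤ cR log(q)/ρ². Equation (1) finishes this case.

**Case k < k₀.** It suffices to prove a bound of Ω(log(m)/ε²). Give each school s capacity 1 and three students. Its owner abstains with probability pₛ and otherwise lists s. Its first and second keepers always list s. The priority order at s is: the other owners, its owner, the other first keepers, its first keeper, its second keeper, and the other second keepers.

Owners can always attain their first choice, and second keepers can attain nothing, so neither can gain. A first keeper can attain s exactly when its owner abstains and she lists s among her first a = min{b,k} choices. We designate any first keeper.

If every pₛ is 1/2, her tth choice has probability 2⁻ᵗ for t ≤ a, whatever she lists. Hence γ = 0. Suppose instead that one school has pₛ = ½+ρ. A type that values all schools at nearly 1 and ranks that school last gains nearly $2^{1-a}\rho$ by listing it first. Taking $\rho=2^{k_0+1}\varepsilon$ makes this gain exceed 2ε.

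If the special school is chosen uniformly, the χ² divergence of the sample from the all-½ case is ((1+4ρ²)ᴺ−1)/m. For N ≤ ln(1+m/9)/(4ρ²), the total variation distance is therefore at most 1/6. An accurate estimator would require it to be at least 1/3. ∎

### 3.3 Certifying approximate incentive compatibility in small markets

The main construction above has large schools and γ close to 1. A designer may only want to know whether γ is small. This question is also hard, even with unit capacities.

**Theorem 3.9.** *For each β ∈ (0,½), there is c = c(β) > 0 with the following property. Suppose 1/c ≤ k ≤ m and min{b,k} ≤ cm. There is a market with unit capacities and at most 2m students in which distinguishing γ ≤ β from γ ≥ 1−β for M(b,k), with probability at least 2/3 for every product distribution satisfying one of these conditions, requires at least ck/log k profiles.*

*Proof.* Let W = ln(2/β), and choose an integer J such that $(1-\frac\beta2e^{-2W})^J\le\beta$. Put m′ = ⌊(m−1)/(J+2)⌋. If k ≤ m′, let R = k. Otherwise, b ≤ m′ for small c, and we let R be the largest multiple of b that is at most m′. Then R = Θ(k), with constants depending on β, and R is as large as we need when c is small.

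**The market.** There is a home school with no owner. Every other school s has an owner, who abstains with probability pₛ and otherwise lists s. At each school, all owners are above all other students, and the school's own owner is last among the owners. Owners can therefore always attain their first choice and cannot gain.

We designate 2R *test* schools other than home. All other schools with an owner have pₛ = W/R. If R < k, we form J disjoint *corridors*, each consisting of R of these other schools. Each corridor has one latecomer. With probability β/2 she is *active*, and lists her corridor followed by home. Otherwise she abstains. Student 0 abstains and has the lowest priority everywhere.

**If every pₛ ≥ W/R, then γ ≤ β.** Fix a student who is not an owner, and fix her type. Let s* be her favorite among home and the schools whose owners abstain, with ties broken by index. No report gives her more than her value for s*.

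If this value is positive, truthful reporting yields s* unless s* lies beyond rank R or in the corridor of another latecomer who is active. The first event has probability at most (1−W/R)ᴿ ≤ β/2. The second has probability at most β/2, since s* is independent of the latecomers' lists.

**If R test schools have pₛ = 0, then γ ≥ 1−β.** Let student 0 value those R schools at 1, home at just below 1, and all other schools at 0. Listing home first secures it.

If R = k, her truthful list omits home. Otherwise it places home at rank R+1, where she loses it if some active latecomer is rejected by her whole corridor. These J events are independent. Each has probability $(\beta/2)(1-W/R)^R\ge(\beta/2)e^{-2W}$, so at least one occurs with probability at least 1−β.

**The two cases are hard to distinguish.** Let d = ⌈log₂(200R)⌉ and B = 4d². For a polynomial f of degree at most d, Markov's derivative inequality gives

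$$\max_{[0,B]}|f'|\le\frac{2d^2}{B}\max_{[0,B]}|f|=\frac12\max_{[0,B]}|f|.$$

It follows that $|f(0)|\le2\max_{[1,B]}|f|$. By the Hahn–Banach and Riesz theorems, there is a signed measure μ₊−μ₋ on [1,B], of total variation at most 2, that integrates each such f to f(0). Taking f = 1 shows that μ₊ has mass a ∈ [1,3/2] and that μ₋ has mass a−1.

The probability measures μ₊/a and (δ₀+μ₋)/a therefore share their first d moments. The first is supported on [1,B]. The second puts mass at least 2/3 on zero.

For the test schools, draw Uₛ independently from one of these two measures, and set pₛ = WUₛ/R ≤ 1. The first measure always gives γ ≤ β. For large R, the second gives at least R zeros, and hence γ ≥ 1−β, with probability at least 0.99.

The law of one owner's N abstention bits is $(\delta_0+p_s(\delta_1-\delta_0))^{\otimes N}$. Its coefficient of $p_s^j$ has ℓ₁ norm at most $\binom Nj2^j$. Since the first d moments match, the two mixtures for this owner are within distance

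$$\sum_{j>d}\Big(\frac{2eNWB}{jR}\Big)^j\le2^{-d}\qquad\text{whenever}\qquad N\le\frac{R}{16eWd}.$$

Summing over the 2R test schools gives total variation distance at most 0.01, which rules out the test. ∎

## 4 Conclusion

For the Boston mechanism, the parallel mechanisms, and capped deferred acceptance with min{b,k} ≤ m/3, estimating a student's gain from misreporting to a small error ε takes Θ(k log(em/k)/ε²) profiles in the worst case. The estimate of Balcan, Sandholm, and Vitercik attains this bound, and independence among the students does not reduce it.

Several questions remain open. We do not know whether the log n term is needed for the maximum over students, or whether the logarithm can be removed from Theorem 3.9. We have not determined the rate when min{b,k} > m/3. Finally, our lower bounds use students with different distributions. When students are identically distributed, each profile contains n draws from one distribution, and far fewer profiles may suffice.
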